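\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{thmA}{Theorem \ref{thm:main}}
\newtheorem*{thmB}{Theorem \ref{thm:matching}}
\newtheorem*{thmC}{Theorem \ref{thm:equal}}
\numberwithin{equation}{section}

\title[Random chain complexes with bounded entries]{Random chain complexes of free abelian groups with bounded entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

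\begin{abstract}
We condition a sequence of large integer matrices with i.i.d.\ entries to be a chain complex. We assume that the length is fixed, that the ranks of the groups are comparable, and that the entries have a fixed finitely supported distribution for which $0$ is a most likely value, and which is symmetric if it is uniform. We find the probability of the conditioning event up to a factor $1+o(1)$, and the law of the complex up to $o(1)$ in total variation. The complex breaks into explicit independent pieces of length at most two. For generic proportions, its Betti numbers are governed by a maximum-weight matching in a path. They can grow linearly even when the random real complex with the same dimensions is exact. For equal ranks and entries that generate $\Z$, we locate the free homology and show that the torsion is given by independent Cohen--Lenstra groups.
\end{abstract}

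\maketitle

\section{Introduction}

Two empirical rules run through much of stochastic topology. A random space tends to have no more rational homology than a count of cells forces on it, and its torsion tends to follow a Cohen--Lenstra distribution \cite{KLNP}. One would like to know whether these rules are already consequences of the equation $d^2=0$.

Over finite fields, random chain complexes were considered in \cite{GP} and \cite{CZ}. Ababneh and Kahle \cite{AK} conditioned real matrices with a continuous distribution on $d^2=0$. They proved in several cases that the sum of the Betti numbers is almost surely $|\chi|$, the least value allowed by the Euler characteristic. Their paper ends by proposing the study of random chain complexes of free abelian groups. They point to length one, where the homology is the kernel and cokernel of a large matrix with i.i.d.\ integer entries, and the universality theorems of Wood \cite{Wood} and Nguyen--Wood \cite{NW} apply. Here we treat every length, with the entry distribution fixed and the ranks tending to infinity.

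Let $\xi$ be a nonconstant integer random variable with finite support $S$. We call $\xi$ \emph{flat} if it is uniform on $S$, and \emph{peaked} otherwise. We call it \emph{admissible} if $\prob(\xi=0)\ge\prob(\xi=x)$ for all $x$ and, in the flat case, $S=-S$. The uniform distribution on $\{-T,\dots,T\}$ is an example. Put $q=1/\prob(\xi=0)$. The \emph{random chain complex}
\[0\leftarrow \Z^{a_0}\xleftarrow{d_1}\Z^{a_1}\xleftarrow{d_2}\cdots\xleftarrow{d_n}\Z^{a_n}\leftarrow 0\]
is obtained by taking all matrix entries to be independent copies of $\xi$, and conditioning on $d_id_{i+1}=0$ for every $i$.

To describe it we need two definitions. If $\xi$ is peaked, an \emph{elementary subspace} of $\R^a$ is a coordinate subspace. If $\xi$ is flat, it is a subspace spanned by vectors of the forms $\mathbf e_j$ and $\mathbf e_j\pm\mathbf e_k$ with pairwise disjoint supports. A \emph{pattern} $\Pi$ is a partition of $\{0,\dots,n\}$ into intervals of size one, two or three, called \emph{tiles}, together with an elementary subspace $0\ne E\subsetneq\R^{a_i}$ for each tile $\{i-1,i,i+1\}$. Let $\cL(\Pi)$ be the real vector space of sequences $(d_1,\dots,d_n)$ such that
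\begin{itemize}
\item $d_i=0$ whenever $i-1$ and $i$ lie in different tiles, and
\item $\im d_{i+1}\subseteq E\subseteq\ker d_i$ for each tile $\{i-1,i,i+1\}$ with subspace $E$.
\end{itemize}
These sequences are chain complexes for the simplest of reasons. Each basis element has zero boundary, or occurs in no boundary, or has a twin with which it cancels. Set
\[Z=\sum_\Pi q^{\dim\cL(\Pi)}.\]
In the \emph{pattern model}, we choose $\Pi$ with probability $q^{\dim\cL(\Pi)}/Z$ and then condition the i.i.d.\ matrices to lie in $\cL(\Pi)$. This amounts to filling the free entries with independent copies of $\xi$. Our main result is the following.

\begin{thmA}
Fix an admissible $\xi$, a length $n$, and $0<\lambda\le1$. Let $N\to\infty$ with $\lambda N\le a_i\le N$ for all $i$. Then the unconditioned matrices form a chain complex with probability
\[(1+o(1))\,Z\,q^{-(a_0a_1+\dots+a_{n-1}a_n)},\]
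and the total variation distance between the random chain complex and the pattern model tends to zero.
\end{thmA}

For example, fix an integer $T\ge1$. As $m\to\infty$, the number of pairs of $m\times m$ integer matrices with entries in $[-T,T]$ and $AB=0$ is asymptotic to
\begin{equation}\label{eq:count}
(2T+1)^{m^2}\sum_{0\le k\le m/2}\frac{2^{m-2k}\,m!}{k!\,(m-2k)!}.
\end{equation}

In the pattern model, the homology is a direct sum of free groups and of kernels and cokernels of independent i.i.d.\ matrices. So the theorem reduces the study of homology in any length to length one. We state two consequences here. Give the edge $\{i-1,i\}$ of the path on $\{0,\dots,n\}$ the weight $a_{i-1}a_i$.

\begin{thmB}
Let $\xi$ be admissible and $n$ fixed, and let $a_i/N\to c_i>0$. Suppose that the path with edge weights $c_{i-1}c_i$ has a unique matching $\mathcal M$ of maximum weight. Then, up to $o(1)$ in total variation, the maps on the edges of $\mathcal M$ are independent unconditioned matrices and all other maps are zero. In particular, with high probability
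\[\beta_i=\begin{cases}\max(a_i-a_j,0)&\text{if }\{i,j\}\in\mathcal M,\\ a_i&\text{if $i$ is unmatched.}\end{cases}\]
\end{thmB}

Thus the first rule fails for bounded entries. For the ranks $(2m,3m,m)$ and $(m,4m,4m,m)$, the random real complex is almost surely exact \cite{AK}. Ours has Betti numbers $(0,m,m)$ and $(m,0,0,m)$, respectively, with high probability.

The second rule survives. Say that finitely many random abelian groups are \emph{asymptotically independent Cohen--Lenstra groups} if they are finite with high probability and, for each prime $p$, their Sylow $p$-subgroups converge jointly in law to independent groups, each isomorphic to a given finite abelian $p$-group $G$ with probability $|\Aut G|^{-1}\prod_{k\ge1}(1-p^{-k})$.

\begin{thmC}
Let $\xi$ be admissible with support generating $\Z$. Fix $n$, and let $a_0=\dots=a_n=m\to\infty$.
\begin{enumerate}
\item If $n$ is odd, then $H_0,H_2,\dots,H_{n-1}$ are asymptotically independent Cohen--Lenstra groups. The other groups vanish with high probability.
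\item If $n$ is even, there is a random index $j$, asymptotically uniform on $\{1,3,\dots,n-1\}$, such that with high probability $H_{j-1}\cong\Z^e$ and $H_{j+1}\cong\Z^{m-e}$ with $e=(1/2+o(1))m$. Given $j$, the groups $H_i$ for even $i<j-1$ and odd $i>j+1$ are asymptotically independent Cohen--Lenstra groups. The other groups vanish with high probability.
\end{enumerate}
\end{thmC}

In the real model of even length, the homology is shared as equally as possible among all the even degrees \cite{AK}. Here the free part sits in just two of them, at a random place, and the torsion changes parity at that place.

The closest earlier counting result that we know is due to Browning, Kalinin, Ostafe, Schindler and Wurzinger \cite[Theorem 1.5]{BKOSW}. They count the pairs in \eqref{eq:count} in the opposite regime, with $m$ fixed and $T\to\infty$. For large matrices with bounded entries, other quadratic equations have been studied, notably orthogonality and normality \cite{DV,FJZ,Young}. In spirit, Theorem \ref{thm:main} resembles the theorem of Kleitman and Rothschild that almost all finite posets have three layers \cite{KR}.

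A dimension count does not give even the right exponent here. The variety $AB=0$ has codimension about $3m^2/4$, while its probability is $q^{-m^2+o(m^2)}$. After some preliminaries in Section \ref{sec:model}, we show in Section \ref{sec:containers} that the bounded integer points of this variety fall into $\exp(o(m^2))$ classes, on each of which the equation becomes linear. The tool is the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RSD}. Section \ref{sec:deficit} describes and counts the subspaces that can lie between an image and a kernel at small cost in probability. Section \ref{sec:typical} proves the main theorem, and Section \ref{sec:homology} computes homology.

\section{The model}\label{sec:model}

Throughout, $\xi$ is admissible, $N$ is large, and $\lambda N\le a_i\le N$. Constants $c,C$ and implied constants depend only on $\xi,n,\lambda$ unless we say otherwise. Subspaces are real subspaces defined over $\mathbb Q$. Kernels and images are taken over $\R$ until Section \ref{sec:homology}. We write $V\otimes W$ for the space of matrices with columns in $V$ and rows in $W$, and we use the metric
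\[\dist(V,W)=\dim(V+W)-\dim(V\cap W).\]

\subsection{Weights}
Put $w(x)=q\,\prob(\xi=x)$ for $x\in\R$. Then $0\le w\le1$, $w(0)=1$ and $\sum_xw(x)=q$. The \emph{weight} of a vector, a matrix or a sequence of matrices is the product of the weights of its entries. The weight of a set is the sum of the weights of its elements. So a subset of $\R^a$ has weight $q^a$ times its probability.

An affine subspace of dimension $k$ projects injectively to some $k$ coordinates, so its weight is at most $q^k$. This is Odlyzko's observation \cite{Odl}. For a subspace $V\subseteq\R^a$, define the \emph{deficits}
\[\delta(V)=\dim V-\log_q\max_{z\in\R^a}w(V+z),\qquad\Delta(V)=\delta(V)+\delta(V^\perp).\]
Then $0\le\delta(V)\le\dim V$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item Every translate of $V\otimes W$ has weight at most $q^{(\dim V-\delta(V))\dim W}$, and also at most $q^{(\dim W-\delta(W))\dim V}$.
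\item Let $V,W\subseteq\R^a$, where $W$ is cut out by linear forms that each involve at most two coordinates. With $k=\dim V-\dim(V\cap W)$,
\[\max_zw(V+z)\le|S|^{2k}\max_zw((V\cap W)+z).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A matrix in the translate is determined by a fixed set of $\dim W$ of its columns, and each of these lies in a fixed translate of $V$. The second bound follows by transposing.

(2) Some $k$ of the forms cut out $V\cap W$ inside $V$. Each takes at most $|S|^2$ values on $S^a$.
\end{proof}

\subsection{Elementary subspaces}
An elementary subspace $E\subseteq\R^a$ has a \emph{standard basis} of vectors $\mathbf e_j$ and $\mathbf e_j\pm\mathbf e_k$ ($j<k$) with disjoint supports. Let $U_E$ be the matrix with these columns. The \emph{parts} of $E$ are the two-element supports and the remaining single coordinates. The complement $E^\perp$ is elementary and has the same parts. For elementary $E,F$ and any real matrix $X$ of the right size,
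\begin{equation}\label{eq:param}
w(U_EXU_F^{T})=w(X).
\end{equation}
In the flat case this uses $S=-S$. Hence $w(E\otimes F)=q^{\dim E\dim F}$ and $\Delta(E)=0$. In particular $w(\cL(\Pi))=q^{\dim\cL(\Pi)}$.

Let $\cE(a,e)$ be the number of elementary subspaces of $\R^a$ of dimension $e$. Thus
\[\cE(a,e)=\binom ae\ \text{ (peaked)},\qquad\cE(a,e)=\sum_k\frac{a!}{k!\,(e-k)!\,(a-e-k)!}\ \text{ (flat)}.\]
Put $\nu=1$ in the peaked case and $\nu=2$ in the flat case.

\begin{lemma}\label{lem:elem}
Let $a\le N$.
\begin{enumerate}
\item $\cE(a,e)=\cE(a,a-e)\le a^{\nu e}/e!$. If $e\le a/4$, then $\cE(a,e)\ge(a^\nu/4)^e/e!$.
\item At most $N^{O(r)}$ elementary subspaces lie within distance $r$ of a given one.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose the standard basis one vector at a time. When $b$ coordinates are unused there are $b^\nu$ choices.

(2) Given elementary $E,F$, form the graph on the coordinates whose edges are their two-element parts. Both subspaces split along the components. On a component with $p$ vertices, $E\cap F$ and $E^\perp\cap F^\perp$ have dimension at most one. If $E$ and $F$ differ there, the component therefore contributes at least $\max(1,p-2)\ge p/3$ to $\dist(E,F)$. So $F$ is obtained by altering $E$ on at most $3r$ coordinates.
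\end{proof}

\subsection{Anticoncentration}
Let $\phi(\alpha)=\mathbb E\exp(2\pi i\alpha\xi)$ and $\gamma_t=\int_0^1|\phi(\alpha)|^t\,d\alpha$. Since $0<|\phi|<1$ almost everywhere, $\gamma_t\to0$ as $t\to\infty$, and
\[\gamma_3<\gamma_2=\sum_x\prob(\xi=x)^2\le1/q.\]
The next lemma is a Hal\'asz-type inequality in the form given by Ferber, Jain and Zhao \cite{FJZ}. We include the short proof.

\begin{lemma}\label{lem:holder}
Let $A$ be a rational matrix with $t$ disjoint sets of columns, each of rank at least $r$. If the entries of the vector $X$ are independent copies of $\xi$, then $\prob(AX=z)\le\gamma_t^r$ for every $z$.
\end{lemma}

\begin{proof}
We may assume that $A$ is integral, with columns $A_j\in\Z^k$. By Fourier inversion,
\[\prob(AX=z)\le\int_{(\R/\Z)^k}\prod_j|\phi(\langle\alpha,A_j\rangle)|\,d\alpha.\]
Keep only $\lceil r\rceil$ independent columns from each set, and apply H\"older's inequality to the $t$ resulting products. For linearly independent integer columns, the numbers $\langle\alpha,A_j\rangle$ are independent and uniform modulo one. So each product has $L^t$ norm $\gamma_t^{\lceil r\rceil/t}$.
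\end{proof}

\begin{lemma}\label{lem:thin}
Let $0<\theta<1$, and let $\kappa>0$ be sufficiently small in terms of $\theta$. Let $x,y\le2\kappa N$ and $a\ge\lambda N$. If $A$ and $B$ are $x\times a$ and $a\times y$ matrices whose entries are independent copies of $\xi$, then $\prob(AB=0)\le\theta^{2xy}$ for large $N$.
\end{lemma}

\begin{proof}
Assume $x,y\ge1$. Choose $t$ with $\gamma_t^{1/2}\le\theta^2/2$, and take $t$ disjoint blocks of $b=\lfloor a/t\rfloor$ columns of $A$. If all the blocks have rank at least $x/2$, then Lemma \ref{lem:holder}, applied to each column of $B$, bounds the conditional probability by $\frac12\theta^{2xy}$.

If a block has smaller rank, then at least $x/2$ of its rows lie in the span of the preceding rows. By Odlyzko's bound, this happens for some block with probability at most $t2^xq^{-(b-x)x/2}$. For small $\kappa$ and large $N$ this is at most $\frac12\theta^{4\kappa Nx}\le\frac12\theta^{2xy}$.
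\end{proof}

\section{Linear containers}\label{sec:containers}

We use the following reverse Minkowski theorem.

\begin{theorem}[Regev and Stephens-Davidowitz \cite{RSD}]\label{thm:RM}
Let $\Gamma$ be a Euclidean lattice of rank at most $N$, all of whose sublattices have determinant at least $1$. With $\tau=10(\log N+2)$,
\[\sum_{p\in\Gamma}\exp(-\pi\tau^2|p|^2)\le 3/2.\]
\end{theorem}

By Poisson summation, the same bound holds for the sum over any translate of $\Gamma$. It also follows that $\Gamma$ has at most $\frac32\exp(\pi\tau^2R^2)$ points of length at most $R$.

\begin{theorem}\label{thm:containers}
Fix $T\ge1$ and let $k,a,l\le N$. Consider the pairs $(A,B)$ of integer matrices of sizes $k\times a$ and $a\times l$ with entries in $[-T,T]$ and $AB=0$. They can be partitioned into
\[\exp\bigl(O_T(N^2\log\log N/\log N)\bigr)\]
classes with the following property. Each class has a subspace $V\subseteq\R^a$ such that, for any two members $(A,B)$ and $(A',B')$, the rows of $A-A'$ lie in $V^\perp$ and the columns of $B-B'$ lie in $V$.
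\end{theorem}

The first step of the proof selects a small fingerprint, an idea from the container method \cite{KW,BMS,ST}. The second uses a term of the canonical filtration of a lattice \cite{Gra}.

\begin{proof}
Put $D=\tau\sqrt{\log N}$, $s=\sqrt2\,\tau D$ and $\eta=N^{-1/4}$. Let $\rho(x)=\exp(-\pi|x|^2/s^2)$, and extend $\rho$ to sets by summation.

\emph{Step 1: a lattice containing the columns.}
Start with $L=\Z^a$. As long as some row $u$ of $A$ satisfies $\rho(L\cap u^\perp)\le\eta\rho(L)$, replace $L$ by $L\cap u^\perp$. We always have $1\le\rho(L)\le(1+s)^N$, so the process stops after $O(N\log\log N/\log N)$ steps. The rows used determine $L$. Hence there are $\exp(O_T(N^2\log\log N/\log N))$ possibilities for the final $L$. It contains every column of $B$. If $X\in L$ is random with law proportional to $\rho$, then
\begin{equation}\label{eq:stop}
\prob(\langle X,u\rangle=0)>\eta\quad\text{for every row $u$ of $A$.}
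\end{equation}

\emph{Step 2: the subspace.}
For each $L$, fix a sublattice $\Lambda\subseteq L$ minimizing $D^{-\rk\Lambda}\det\Lambda$, where the zero lattice has determinant $1$. Let $V$ be its span, so that $\Lambda=L\cap V$. Let $\bar L$ be the orthogonal projection of $L$ to $V^\perp$, and let $\Lambda^*\subseteq V$ be the dual of $\Lambda$.

The preimage in $L$ of a sublattice $\Gamma\subseteq\bar L$ has determinant $\det\Lambda\det\Gamma$, so minimality gives $\det\Gamma\ge D^{\rk\Gamma}$. For a primitive sublattice $\Gamma\subseteq\Lambda^*$ we have $\det(\Lambda\cap\Gamma^\perp)=\det\Lambda\det\Gamma$, so minimality gives $\det\Gamma\ge D^{-\rk\Gamma}$. Thus Theorem \ref{thm:RM} applies to both $D^{-1}\bar L$ and $D\Lambda^*$.

A column of $B$ has length at most $T\sqrt N$. Given $L$, the number of possibilities for its projection to $V^\perp$ is therefore at most $\frac32\exp(\pi T^2N/\log N)$.

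\emph{Step 3: the rows.}
Write $y_V$ for the projection of $y\in\R^a$ to $V$, and put
\[\|y\|=\tau D\min_{p\in\Lambda^*}|y_V-p|.\]
This function is subadditive. For a coset $x+\Lambda$ in $L$, Poisson summation gives
\[\sum_{z\in x+\Lambda}\rho(z)\exp(2\pi i\langle z,y\rangle)=c_x\sum_{p\in\Lambda^*}\zeta_p\exp(-2\pi\tau^2D^2|p-y_V|^2).\]
Here $c_x>0$ does not depend on $y$, $|\zeta_p|=1$, and $\zeta_0=1$ when $y=0$. By Theorem \ref{thm:RM}, the expression is at least $c_x/2$ when $y=0$. For general $y$, split each exponential on the right into two equal factors. This bounds the modulus by $\frac32c_x\exp(-\pi\|y\|^2)$. Summing over cosets,
\begin{equation}\label{eq:fourier}
|\mathbb E\exp(2\pi i\langle X,y\rangle)|\le3\exp(-\pi\|y\|^2).
\end{equation}

Let $u$ be a row of $A$. Since $u$ is integral, $u_V\in\Lambda^*$. Take $y=\alpha u$ in \eqref{eq:fourier}, integrate over $\alpha\in\R/\Z$, and compare with \eqref{eq:stop}. We find that the closed set
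\[\Theta=\{\alpha\in\R/\Z:\|\alpha u\|\le\sqrt{\log N}\}\]
has measure at least $\eta-3N^{-\pi}\ge\eta/2$. Nonempty closed subsets of the circle satisfy the Raikov--Kneser inequality $|\Theta+\Theta'|\ge\min(1,|\Theta|+|\Theta'|)$ \cite{Kne}. So the sum of $\lceil2/\eta\rceil$ copies of $\Theta$ is the whole circle, and
\[\|\alpha u\|\le R:=\lceil2/\eta\rceil\sqrt{\log N}\quad\text{for every real }\alpha.\]

Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$ choose $p_j\in\Lambda^*$ with $\tau D|p_j-2^{-j}u_V|\le R$. We may take $p_0=u_V$ and $p_J=0$. Then $\tau D|p_j-2p_{j+1}|\le3R$, so by Theorem \ref{thm:RM} each difference $p_j-2p_{j+1}$ has at most $\frac32\exp(9\pi R^2)$ possible values. The differences determine $u_V$. Given $L$, there are thus $\exp(O(\sqrt N\log^2N))$ possibilities for $u_V$.

Finally, put two pairs in the same class if they have the same $L$, the same projections of the columns of $B$ to $V^\perp$, and the same projections of the rows of $A$ to $V$. The three steps bound the number of classes as claimed.
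\end{proof}

\section{Subspaces of small deficit}\label{sec:deficit}

We first show that a subspace of small deficit is nearly elementary. It is important that the bound is linear and has no additive error.

\begin{lemma}[Stability Lemma]\label{lem:stab}
There is a constant $C_0\ge1$ such that for every subspace $V\subseteq\R^a$ there is an elementary subspace $\widehat V$ of the same dimension with $\dist(V,\widehat V)\le C_0\Delta(V)$.
\end{lemma}

We fix a choice of $\widehat V$ for each $V$. Note that either $V=\widehat V$ and $\Delta(V)=0$, or else $\Delta(V)\ge1/C_0$.

\begin{proof}
After permuting coordinates, $V=\{(x,Ux)\}$ and $V^\perp=\{(-U^Ty,y)\}$ for a rational matrix $U$. Write $\Delta=\Delta(V)$. Let $j=j(U)$ be the largest size of two nonsingular square submatrices of $U$ with the same set $I$ of rows and disjoint sets $J_1,J_2$ of columns.

A translate of $V$ is defined by equations $y-Ux=z$. The equations indexed by $I$ have three disjoint sets of columns of rank $j$, belonging to $y_I$, $x_{J_1}$ and $x_{J_2}$. Each other equation determines a further coordinate of $y$. By Lemma \ref{lem:holder}, the translate has weight at most $q^{\dim V}(q\gamma_3)^j$. Since $q\gamma_3<1$, we get $j(U)\le C\delta(V)$. In the same way $j(U^T)\le C\delta(V^\perp)$.

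Let $u$ be a row of $U$ outside $I$. For $k=1,2$, subtract from $u$ the combination of the rows in $I$ that clears its entries in $J_k$, and call the result $u^{(k)}$. If $u^{(1)}$ and $u^{(2)}$ had nonzero entries in two distinct columns outside $J_1\cup J_2$, one each, we could enlarge both submatrices. So one of them has at most one nonzero entry outside $J_1\cup J_2$. It follows that there is a matrix $P$ with at most one nonzero entry in each row and $\rk(U-P)\le3j$.

Suppose that $g$ columns of $P$ have two or more nonzero entries. Then $P$ has two nonsingular $g\times g$ submatrices on these columns with disjoint sets of rows. The corresponding submatrices of $U$ have rank at least $g-3j$, so some set of at least $g-6j$ columns is independent in both. Hence $g\le6j+j(U^T)\le C\Delta$. Replace these $g$ columns of $P$ by zero. Now $P$ has at most one nonzero entry in each row and each column, and $\rk(U-P)\le C\Delta$.

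Call a nonzero entry $\mu$ of $P$ \emph{bad} unless $\xi$ is flat and $\mu=\pm1$. For bad $\mu$ and every real $z$,
\[\sum_xw(x)w(\mu x+z)\le(1-c)q.\]
Indeed, in the peaked case the sum is at most $\sum_xw(x)^2<q$ by Cauchy--Schwarz. In the flat case it is at most $q-1$, because $\mu S+z$ and $S$ have different diameters. If there are $b$ bad entries, Lemma \ref{lem:weights}(2), with $W$ the graph of $P$, gives
\[q^{\dim V-\delta(V)}\le|S|^{2\rk(U-P)}(1-c)^bq^{\dim V}.\]
So $b\le C\Delta$. Replace the bad entries by zero. The graph of the resulting $P$ is elementary, and its distance from $V$ is $2\rk(U-P)\le C\Delta$.
\end{proof}

There are far too many subspaces near an elementary one for a union bound. The next proposition supplies a small family that suffices. For matrices with $AB=0$ and a subspace $W$ of the middle space, put
\[r(W)=\Delta(W)+\dim AW+\dim B^TW^\perp.\]
The last two terms vanish exactly when $\im B\subseteq W\subseteq\ker A$.

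\begin{prop}\label{prop:family}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, and for every large $N$ and $a\le N$ there is a family $\cV_a$ of subspaces of $\R^a$, with the following properties.
\begin{enumerate}
\item Suppose that $A,B$ have entries in $S$, that $AB=0$, and that $W\subseteq\R^a$ has $r(W)\le N/C_\varepsilon$. Then some $V\in\cV_a$ satisfies
\[\im B\subseteq V\subseteq\ker A,\qquad|\dim V-\dim W|\le C_\varepsilon r(W).\]
\item As $N\to\infty$, uniformly in $a$ and in the elementary subspace $E$,
\[\sum_{V\in\cV_a:\ \widehat V=E,\ V\ne E}q^{-\varepsilon N\Delta(V)}=o(1).\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $t$ be a large integer, to be chosen in terms of $\varepsilon$. The constants $C$ and the implied constants in this proof do not depend on $t$.

A \emph{frame} is a set $J$ of coordinates together with an elementary subspace $F$ of $\R^{J^c}$. Let $F'$ be the orthogonal complement of $F$ in $\R^{J^c}$, and let $G=(F')^\perp=F\oplus\R^J$. Given $A$ and $B$, put
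\[g_A=\dim AF,\qquad g_B=\dim B^TF',\qquad g=g_A+g_B.\]
The \emph{cost} of the frame is $h=|J|+2tg$, and its \emph{subspace} is
\[V=(G+\im B)\cap\ker A.\]
This subspace satisfies
\begin{equation}\label{eq:sandwich}
\im B\subseteq V\subseteq\ker A,\qquad F\cap\ker A\subseteq V\subseteq(F')^\perp+\im B.
\end{equation}
Since $\dim(G+\im B)=\dim G+g_B$, it follows that $\dist(V,F)\le|J|+g\le h$.

\emph{Step 1: a frame has few possible subspaces.}
Fix the frame and the numbers $g_A,g_B$, and let $A,B$ vary. Record $g_B$ columns of $B$ that span $\im B$ modulo $G$. Then $V$ is the sum of their span and $G\cap\ker A$.

Next record $g_A$ rows of $A$ whose restrictions to $F$ are independent. Together with at most $|J|$ further rows, they cut out $G\cap\ker A$ in $G$. The restriction of a further row to $F$ is a combination of the restrictions of the recorded rows. So it is determined by its values on $g_A$ standard basis vectors of $F$, which can be chosen from the recorded rows alone. Its restriction to $G$ is therefore determined by $g_A+|J|$ bounded integers. Altogether, the number of possibilities for $V$ is
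\begin{equation}\label{eq:perframe}
\exp(O(gN+h^2)).
\end{equation}

\emph{Step 2: for a reduced frame, $g$ is small compared with the deficit.}
We may alter a frame by moving some parts of $F$ into $J$, deleting the basis vectors of $F$ and $F'$ supported on them. This increases neither $g_A$ nor $g_B$. Call a frame \emph{reduced} if no such move lowers its cost.

In a reduced frame, deleting any $k$ standard basis vectors of $F$ lowers $g_A$ by at most $k/t$. By Edmonds' base packing theorem \cite{Edm}, this is exactly the condition for the columns of $AU_F$ to contain $t$ disjoint bases of their span. Parametrize a translate of $F$ by one coordinate from the support of each basis vector. Lemma \ref{lem:holder} then shows that every translate of $F\cap\ker A$ has weight at most $q^{\dim F}\gamma_t^{g_A}$.

Let $V_0=V\cap\R^{J^c}$. A translate of $V$ projects to an affine subspace of $\R^J$ of dimension $\dim V-\dim V_0$, and the fibers are translates of $V_0$. Hence $\delta(V)\ge\delta(V_0)$. By \eqref{eq:sandwich}, the space $V_0\cap F=F\cap\ker A$ has codimension $g_A$ in $F$ and at most $g_B$ in $V_0$. So Lemma \ref{lem:weights}(2) gives
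\[\max_zw(V_0+z)\le|S|^{2g_B}q^{\dim V_0+g_A}\gamma_t^{g_A}.\]
Therefore $\delta(V)\ge g_A\log_q(1/\gamma_t)-Cg$. Taking orthogonal complements in \eqref{eq:sandwich} gives the same relations with $(V,F,F',A,B)$ replaced by $(V^\perp,F',F,B^T,A^T)$. So also $\delta(V^\perp)\ge g_B\log_q(1/\gamma_t)-Cg$. Thus, for a reduced frame,
\begin{equation}\label{eq:reduced}
\Delta(V)\ge K_tg,\qquad\text{where }K_t=\log_q(1/\gamma_t)-2C\to\infty\text{ as }t\to\infty.
\end{equation}

\emph{Step 3: descent.}
Let $C_\varepsilon=8t^3C_0$, and let $A,B,W$ be as in (1). Write $r_0=r(W)$. The frame $(\emptyset,\widehat W)$ has
\[g\le\dim AW+\dim B^TW^\perp+\dist(W,\widehat W)\le C_0r(W).\]
Moving parts, we reach a reduced frame of cost $h\le2tC_0r(W)$. Its subspace $V$ has $r(V)=\Delta(V)$ and $|\dim V-\dim W|\le2h$.

If $\Delta(V)<r(W)/2$, repeat with $V$ in place of $W$. Otherwise stop. The process ends, because positive values of $r$ are at least $1/C_0$. Summing a geometric series, the total change of dimension is at most $8tC_0r_0$. The final $V$ comes from a reduced frame with
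\begin{equation}\label{eq:final}
h\le4tC_0\Delta(V),\qquad h\le2tC_0r_0\le N/t^2.
\end{equation}
Let $\cV_a$ be the set of all subspaces obtained in this way. Then (1) holds.

\emph{Step 4: counting.}
Fix $E$, and let $\Delta=2^k/C_0$ with $k\ge0$. We count the $V\in\cV_a$ with $\widehat V=E$ and $\Delta\le\Delta(V)<2\Delta$. By \eqref{eq:final} and the Stability Lemma, both $|J|$ and $\dist(F,E)$ are $O(t\Delta)$. By Lemma \ref{lem:elem}(2), there are $N^{O(t\Delta)}$ choices for the frame and for $g_A,g_B$. By \eqref{eq:perframe}, \eqref{eq:reduced} and \eqref{eq:final}, each choice gives at most
\[\exp\bigl(O(N\Delta/K_t+N\Delta/t)\bigr)\]
subspaces. Choosing $t$ large, we get at most $q^{\varepsilon N\Delta/2}$ subspaces in all, once $N$ is large. The sum in (2) is then at most $\sum_{k\ge0}q^{-\varepsilon N2^k/(2C_0)}=o(1)$.
\end{proof}

\section{The typical chain complex}\label{sec:typical}

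In this section we show that the chain complexes lying in no $\cL(\Pi)$ have total weight $o(Z)$. All complexes considered have entries in $S$.

\subsection{Profiles}
A \emph{profile} is a vector $v=(v_0,\dots,v_n)$ with $0\le v_i\le a_i$, $v_0=a_0$ and $v_n=0$. Sums over profiles run over integer ones. If subspaces $V_i\subseteq\R^{a_i}$ have these dimensions, then the complexes with $\im d_{i+1}\subseteq V_i\subseteq\ker d_i$ for all $i$ form the space $\cL(V)=\bigoplus_iV_{i-1}\otimes V_i^\perp$. Its dimension is
\[f(v)=\sum_{i=1}^nv_{i-1}(a_i-v_i).\]
For an interior index $0<i<n$ put
\[x_i=v_{i-1},\qquad y_i=a_{i+1}-v_{i+1}.\]
The terms of $f$ involving $v_i$ are $x_i(a_i-v_i)+y_iv_i$. So $f$ is affine in $v_i$, with slope $y_i-x_i$. Its maximum $M$ over real profiles is therefore attained with every $v_i\in\{0,a_i\}$, and equals the maximum weight of a matching in the path. In particular $Z\ge q^M$.

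For an integer profile $e$, let
\[Y(e)=q^{f(e)}\prod_i\cE(a_i,e_i).\]
This is the sum of $w(\cL(E))$ over all tuples $E$ of elementary subspaces with profile $e$. Call an index $i$ \emph{fractional} if $0<e_i<a_i$. Call $e$ \emph{tiled} if $e_{i-1}=a_{i-1}$ and $e_{i+1}=0$ for every fractional $i$. If $e$ is tiled, then $\cL(E)=\cL(\Pi)$ for the pattern $\Pi$ that puts $i-1$ and $i$ in one tile when $e_{i-1}>0$ and $e_i<a_i$. Each pattern arises from at most $2^n$ tuples, so
\begin{equation}\label{eq:tiled}
\sum_{e\text{ tiled}}Y(e)\le2^nZ.
\end{equation}

\begin{lemma}\label{lem:profiles}
Fix $\sigma>0$. Let $\cP_\sigma$ be the set of integer profiles with $x_i,y_i\ge\sigma N$ at every fractional index. The sum of $Y(e)$ over the profiles in $\cP_\sigma$ that are not tiled is $o(Z)$. Hence $\sum_{e\in\cP_\sigma}Y(e)\le(2^n+o(1))Z$.
\end{lemma}

\begin{proof}
There are at most $(N+1)^n$ profiles, and $Y(e)\le q^{f(e)}N^{2nN}$. So we may ignore those with $f(e)<M-N^{3/2}$.

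Suppose that $e\in\cP_{\sigma/2}$ is not tiled and $f(e)\ge M-N^{3/2}$. A fractional index $i$ has $e_{i-1}>0$ and $e_{i+1}<a_{i+1}$, so there must be two adjacent fractional indices $i,i+1$. Put $z=\sigma N/2$. Since $e_i=x_{i+1}\ge z$ and $a_{i+1}-e_{i+1}=y_i\ge z$, we may lower $e_i$ by $z$ and raise $e_{i+1}$ by $z$. This changes $f$ by
\[z^2-z(y_i-x_i)+z(y_{i+1}-x_{i+1}),\]
which must be at most $N^{3/2}$. So one of the two slopes has absolute value at least $\sigma N/6$.

Starting from $e$, move that coordinate to the end of its range, in the direction that increases $f$. If it moves a distance $u\ge1$, then $u\le6\sqrt N/\sigma$. By Lemma \ref{lem:elem}(1), $Y$ is multiplied by at least $(q^{\sigma N/6}N^{-2})^u\ge q^{\sigma N/7}$.

Each move removes a fractional index. If we start in $\cP_\sigma$, we stay in $\cP_{\sigma/2}$ and reach a tiled profile after at most $n$ moves. By \eqref{eq:tiled}, each profile under consideration has $Y(e)\le q^{-\sigma N/7}2^nZ$, and the lemma follows.
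\end{proof}

\subsection{Configurations}
Fix $0<\theta<1/200$. Choose $0<\kappa\le\lambda^2/16$ small enough for Lemma \ref{lem:thin}. Put $\varepsilon=\kappa/12$, and take the families $\cV_a$ from Proposition \ref{prop:family}. In the rest of this section, terms written $o(\cdot)$ may depend on $\theta$, but constants implied by $O(\cdot)$ do not.

At an index where $x_i$ and $y_i$ are both small, the two adjacent maps have low rank and tell us little about a subspace between them. We treat such indices separately. A \emph{type} labels each interior index as a \emph{cut}, \emph{balanced}, \emph{up} or \emph{down}. We require that cuts lie in $\{2,\dots,n-2\}$, are at least three apart, and have balanced neighbors.

Given a type, a \emph{partial profile} is a profile with the coordinates at the cuts omitted. The numbers $x_i,y_i$ are still defined when $i$ is a cut. Let $\tilde f$ be obtained from $f$ by replacing $x_i(a_i-v_i)+y_iv_i$ with $a_i(x_i+y_i)$ at every cut. At the other interior indices, put
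\[\tilde x_i=\begin{cases}a_{i-1}&\text{if $i-1$ is a cut,}\\x_i&\text{otherwise,}\end{cases}\qquad\tilde y_i=\begin{cases}a_{i+1}&\text{if $i+1$ is a cut,}\\y_i&\text{otherwise.}\end{cases}\]
Then $\tilde f$ is affine in $v_i$, with slope $\tilde y_i-\tilde x_i$.

Consider a type together with a subspace $V_i\in\cV_{a_i}$ for each interior index that is not a cut. Let $v$ be the partial profile of their dimensions. Define elementary subspaces $E_i=\widehat V_i$ at balanced indices, $E_i=\R^{a_i}$ at up indices, and $E_i=0$ at down indices. Let $e$ be their partial profile. We call these data a \emph{configuration} if, throughout the box with opposite corners $v$ and $e$,
\begin{equation}\label{eq:config}
\begin{aligned}
x_i,\ y_i&\le2\kappa N&&\text{at cuts,}\\
\tilde x_i,\ \tilde y_i&\ge\kappa N/3&&\text{at balanced indices,}\\
\tilde y_i-\tilde x_i&\ge\kappa N/3&&\text{at up indices,}\\
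\tilde x_i-\tilde y_i&\ge\kappa N/3&&\text{at down indices.}
\end{aligned}
\end{equation}
A chain complex \emph{fits} the configuration if $\im d_{i+1}\subseteq V_i\subseteq\ker d_i$ wherever $V_i$ is defined.

\begin{lemma}\label{lem:fit}
The chain complexes that fit no configuration have total weight $o(Z)$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:containers} to each pair $(d_i,d_{i+1})$ and take the common refinement. This partitions the complexes into at most $q^{\omega N^2}$ classes, where $\omega=C\log\log N/\log N$. The classes of weight less than $q^{M-2\omega N^2}$ have total weight $o(Z)$.

Let $d$ lie in one of the remaining classes $\mathcal K$. Let $W_1,\dots,W_{n-1}$ be its subspaces, put $W_0=\R^{a_0}$ and $W_n=0$, and let $v$ be their profile. Then $\mathcal K\subseteq d+\cL(W)$. So $w(\mathcal K)\le q^{f(v)}$, and by Lemma \ref{lem:weights}(1) the exponent can be lowered by $y_i\delta(W_i)$, or by $x_i\delta(W_i^\perp)$.

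If $d+d'\in\mathcal K$, then $d$, $d'$ and $d+d'$ are all chain complexes. Hence
\[d_id'_{i+1}+d'_id_{i+1}=0.\]
The left side is a linear function of $d'\in\cL(W)$, with image
\[(d_iW_i)\otimes W_{i+1}^\perp+W_{i-1}\otimes(d_{i+1}^TW_i^\perp).\]
So the exponent can also be lowered by $y_i\dim d_iW_i$, or by $x_i\dim d_{i+1}^TW_i^\perp$. Since $f(v)\le M$, we conclude that $f(v)=M-o(N^2)$ and that
\begin{equation}\label{eq:small}
y_i\bigl(\delta(W_i)+\dim d_iW_i\bigr)+x_i\bigl(\delta(W_i^\perp)+\dim d_{i+1}^TW_i^\perp\bigr)=o(N^2).
\end{equation}

Declare $i$ a cut if $x_i,y_i\le\kappa N$. Since $x_1=a_0$ and $y_{n-1}=a_n$, a cut satisfies $2\le i\le n-2$. We claim that it also satisfies $v_{i-2}\ge\lambda^2N/2$. Otherwise the terms of $f(v)$ numbered $i-1,i,i+1$ sum to at most $(\lambda^2/2+2\kappa)N^2$. Changing $(v_{i-1},v_i)$ to $(a_{i-1},0)$ raises their sum to at least $\lambda^2N^2$, which contradicts $f(v)=M-o(N^2)$. By symmetry, $a_{i+2}-v_{i+2}\ge\lambda^2N/2$. So $i\pm1$ are not cuts. Neither is $i+2$, since $v_{i+1}\ge(\lambda-\kappa)N$.

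Declare any other interior index balanced if $\tilde x_i,\tilde y_i\ge\kappa N/2$. By the last paragraph, this includes the neighbors of cuts. At each remaining index, $\tilde x_i=x_i$ and $\tilde y_i=y_i$. One of these exceeds $\kappa N$ and the other is less than $\kappa N/2$. Declare the index up if $y_i>x_i$, and down otherwise. Since $f(v)=M-o(N^2)$, we have $a_i-v_i=o(N)$ at up indices and $v_i=o(N)$ at down indices.

Next we check that $r(W_i)=o(N)$, for the pair $(d_i,d_{i+1})$, whenever $i$ is not a cut. By symmetry assume $y_i>\kappa N$. Then the first bracket in \eqref{eq:small} is $o(N)$. If $x_i\ge\kappa N/2$, so is the second. If not, the slope $y_i-x_i$ exceeds $\kappa N/2$, so $a_i-v_i=o(N)$. The second bracket is at most $2(a_i-v_i)$, so again it is $o(N)$.

Proposition \ref{prop:family}(1) now provides $V_i\in\cV_{a_i}$ with $\im d_{i+1}\subseteq V_i\subseteq\ker d_i$ and $\dim V_i=v_i+o(N)$. The dimension of $E_i$ is also $v_i+o(N)$. So \eqref{eq:config} holds, and $d$ fits a configuration.
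\end{proof}

\begin{lemma}\label{lem:configweight}
The complexes that fit a given configuration have total weight at most
\[q^{\tilde f(e)}\prod_{i\text{ cut}}\theta^{x_iy_i}\prod_{i\text{ not a cut}}q^{-\varepsilon N(\Delta(V_i)+u_i)},\]
where $u_i=|v_i-e_i|$ and the products run over interior indices.
\end{lemma}

\begin{proof}
First ignore the equations $d_id_{i+1}=0$ at the cuts. Each map then ranges over a space of the form $V\otimes W$. Taking the geometric mean of the two bounds in Lemma \ref{lem:weights}(1), the weight is at most
\[q^{\tilde f(v)}\prod_{i\text{ not a cut}}q^{-(\tilde y_i\delta(V_i)+\tilde x_i\delta(V_i^\perp))/2}.\]
On the other hand, at a cut $i$ the matrix $d_i$ is determined by a fixed set of $x_i$ rows, and $d_{i+1}$ by a fixed set of $y_i$ columns. These two submatrices have product zero. By Lemma \ref{lem:thin}, the weight is also at most $q^{\tilde f(v)}\prod_{i\text{ cut}}\theta^{2x_iy_i}$.

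Take the geometric mean of these two estimates. By \eqref{eq:config},
\[\tilde f(v)\le\tilde f(e)-\frac{\kappa N}3\sum_iu_i.\]
So it is enough to check that at each index other than a cut,
\[\frac{\tilde y_i\delta(V_i)+\tilde x_i\delta(V_i^\perp)}4+\frac{\kappa N}3u_i\ge\frac{\kappa N}{12}(\Delta(V_i)+u_i).\]
At a balanced index, $u_i=0$ and this is immediate. At an up index it follows from $\tilde y_i\ge\kappa N/3$ and $\delta(V_i^\perp)\le\dim V_i^\perp=u_i$. Down indices are symmetric.
\end{proof}

\subsection{Summing over configurations}

\begin{prop}\label{prop:upper}
The chain complexes that lie in no $\cL(\Pi)$ have total weight $o(Z)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:fit}, we need only consider complexes that fit a configuration. There are at most $4^n$ types, so fix one. Let $\mathcal Q$ be the set of integer partial profiles $e$ with $e_i=a_i$ at up indices, $e_i=0$ at down indices, and $\tilde x_i,\tilde y_i\ge\kappa N/3$ at balanced indices. For $e\in\mathcal Q$ put
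\[\tilde Y(e)=q^{\tilde f(e)}\prod_{i\text{ not a cut}}\cE(a_i,e_i).\]
Call $e$ \emph{clean} if $x_iy_i=0$ at every cut. In a configuration, the numbers $x_i,y_i$ at a cut are the same for $v$ and for $e$, because the neighbors of the cut are balanced.

\emph{Clean profiles.}
Extend a clean $e\in\mathcal Q$ to a profile by putting $e_i=0$ at cuts with $y_i=0$, and $e_i=a_i$ at the other cuts. Then $\tilde Y(e)=Y(e)$. If $i$ is a cut and $i-1$ is fractional, then $x_i>0$ and so $e_i=0$. If instead $i+1$ is fractional, then $y_i>0$ and so $e_i=a_i$. Hence $x_j=\tilde x_j$ and $y_j=\tilde y_j$ at every fractional index $j$, and the extension lies in $\cP_{\kappa/3}$. By Lemma \ref{lem:profiles},
\begin{equation}\label{eq:clean}
\sum_{e\in\mathcal Q\text{ clean}}\tilde Y(e)\le(2^n+o(1))Z.
\end{equation}

\emph{Profiles that are not clean.}
Let $e\in\mathcal Q$, and let $i$ be a cut at which $(x_i,y_i)=(x,y)$ with $1\le x,y\le2\kappa N$. Put $z=x+y\le\lambda N/4$. By changing $e_{i-1}$ and $e_{i+1}$, form partial profiles $e'$ and $e''$ in which $(x_i,y_i)$ equals $(z,0)$ and $(0,z)$, respectively. The only other quantities in \eqref{eq:config} that change are $\tilde y_{i-2}$ and $\tilde x_{i+2}$, where defined, and these remain at least $3\lambda N/4$. So $e',e''\in\mathcal Q$.

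We have $e=\frac xze'+\frac yze''$. The function $\tilde f$ is affine on this line, since it has no term $v_{i-1}v_{i+1}$. By Lemma \ref{lem:elem}(1),
\[\cE(a_{i-1},x)\,\cE(a_{i+1},y)\le4^z\binom zx\cE(a_{i-1},z)^{x/z}\,\cE(a_{i+1},z)^{y/z}.\]
Since $z\le2xy$, it follows that
\[\tilde Y(e)\le8^z\,\tilde Y(e')^{x/z}\,\tilde Y(e'')^{y/z}\le64^{xy}\max\bigl(\tilde Y(e'),\tilde Y(e'')\bigr).\]
Replace $e$ by whichever of $e',e''$ attains the maximum, and do this in turn at each cut with $x_iy_i>0$. The result is clean. We can recover $e$ from the result, the list of cuts treated, and the original pairs $(x_i,y_i)$ there. Summing over the $e$ that come from configurations and are not clean, and using \eqref{eq:clean},
\begin{equation}\label{eq:unclean}
\sum_e\tilde Y(e)\prod_{i\text{ cut}}\theta^{x_iy_i}\le\Bigl[\Bigl(1+\sum_{x,y\ge1}(64\theta)^{xy}\Bigr)^n-1\Bigr](2^n+o(1))Z=O(\theta Z).
\end{equation}

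\emph{The subspaces.}
Fix the subspaces $E_i$. For each $i$, the sum of $q^{-\varepsilon N(\Delta(V_i)+u_i)}$ over the possible $V_i\ne E_i$ is $o(1)$. At a balanced index, this is Proposition \ref{prop:family}(2). At an up or down index, group the terms by $\widehat V_i$. The same proposition and Lemma \ref{lem:elem}(1) then give the bound $\sum_{u\ge1}2N^{2u}q^{-\varepsilon Nu}$.

Now sum the bound of Lemma \ref{lem:configweight}. By \eqref{eq:unclean}, the configurations in which $e$ is not clean contribute $O(\theta Z)$. By \eqref{eq:clean}, those in which $e$ is clean and some $V_i\ne E_i$ contribute $o(Z)$.

In the remaining configurations, $e$ is clean and $V_i=E_i$ throughout. A complex that fits such a configuration lies in $\cL(E)$, where $E$ is extended to the cuts as above. If the extended profile is tiled, then the complex lies in some $\cL(\Pi)$. The other extended profiles contribute $o(Z)$, by Lemma \ref{lem:profiles}.

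So the weight in question is at most $(O(\theta)+o(1))Z$. Since $\theta$ can be arbitrarily small, the proposition follows.
\end{proof}

\begin{theorem}\label{thm:main}
Fix an admissible $\xi$, a length $n$, and $0<\lambda\le1$. Let $N\to\infty$ with $\lambda N\le a_i\le N$ for all $i$. Then the unconditioned matrices form a chain complex with probability
\[(1+o(1))\,Z\,q^{-(a_0a_1+\dots+a_{n-1}a_n)},\]
and the total variation distance between the random chain complex and the pattern model tends to zero.
\end{theorem}

\begin{proof}
Fix $\Pi$, and choose $d\in\cL(\Pi)$ with probability proportional to its weight. The tiles are independent. A tile of size two carries an i.i.d.\ matrix. By \eqref{eq:param}, a tile $\{i-1,i,i+1\}$ with subspace $E$ of dimension $e$ carries
\begin{equation}\label{eq:factor}
d_i=X\,U_{E^\perp}^T,\qquad d_{i+1}=U_E\,X',
\end{equation}
where $X$ and $X'$ are independent i.i.d.\ matrices of sizes $a_{i-1}\times(a_i-e)$ and $e\times a_{i+1}$.

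With probability $1-O(N^2q^{-\lambda N})$, every map within a tile is nonzero, and the rows of each $X'$ are nonzero and distinct up to sign. On this event $d$ determines $\Pi$. The nonzero maps give the tiles. The zero rows of $d_{i+1}$, and its pairs of nonzero rows that agree up to sign, give $E$. Hence the union of the spaces $\cL(\Pi)$ has weight $(1-o(1))Z$. By Proposition \ref{prop:upper}, the set of all chain complexes has weight $(1+o(1))Z$. This is the first assertion.

The pattern model gives each $d$ in the union a probability of at least $w(d)/Z$. The random chain complex gives it probability $(1+o(1))w(d)/Z$, and lies in the union with probability $1-o(1)$. The second assertion follows.
\end{proof}

\section{Homology of the random chain complex}\label{sec:homology}

A complex in the pattern model is the direct sum of the complexes on its tiles. For an elementary $E\subseteq\R^a$ of dimension $e$, the sequence
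\[0\to\Z^e\xrightarrow{U_E}\Z^a\xrightarrow{U_{E^\perp}^T}\Z^{a-e}\to0\]
is exact, as one checks on each part, and so it splits. Thus a tile $\{i-1,i,i+1\}$ is the direct sum of the length-one complexes $X$ and $X'$ in \eqref{eq:factor}. Over $\Z$,
\begin{equation}\label{eq:homology}
H_{i-1}\cong\coker X,\qquad H_i\cong\ker X\oplus\coker X',\qquad H_{i+1}\cong\ker X'.
\end{equation}

We recall what we need about a $k\times(k+u)$ matrix whose entries are independent copies of $\xi$, where $u\ge0$. It has full rank with high probability as $k+u\to\infty$, by the theorem of Koml\'os for square matrices \cite{Kom}. If $S$ generates $\Z$, then $\xi$ is nonconstant modulo every prime, and the following also hold as $k\to\infty$.
\begin{itemize}
\item If $u=0$, the Sylow $p$-subgroup of the cokernel converges to the Cohen--Lenstra distribution \cite[Corollary 3.4]{Wood}.
\item If $u\ge1$ is fixed, the cokernel is isomorphic to a given finite abelian group $G$ with probability tending to $|G|^{-u}|\Aut G|^{-1}\prod_{l>u}\zeta(l)^{-1}$ \cite[Theorem 1.1]{NW}.
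\item If $u\to\infty$, the cokernel is trivial with high probability \cite[Theorem 1.4]{NW}.
\end{itemize}

\subsection{Chain complexes of length 2}
Write $z_+=\max(z,0)$.

\begin{theorem}\label{thm:two}
Let $n=2$ in the setting of Theorem \ref{thm:main}. Choose $e\in\{0,\dots,a_1\}$ with probability proportional to $\cE(a_1,e)\,q^{(a_2-a_0)e}$. Then, up to $o(1)$ in total variation, $(\beta_0,\beta_1,\beta_2)$ has the law of
\[\bigl((a_0-a_1+e)_+,\ \ (a_1-a_0-e)_++(e-a_2)_+,\ \ (a_2-e)_+\bigr).\]
\end{theorem}

\begin{proof}
The two patterns with a tile of size two play the roles of $E=0$ and $E=\R^{a_1}$. So
\[Z=1+\sum_{e=0}^{a_1}\cE(a_1,e)\,q^{a_0(a_1-e)+ea_2},\]
and the first term is negligible. Now use \eqref{eq:homology}, and the fact that $X$ and $X'$ have full rank with high probability.
\end{proof}

Taking $\xi$ uniform on $\{-T,\dots,T\}$ and $a_0=a_1=a_2=m$ in this formula for $Z$ gives \eqref{eq:count}.

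\subsection{Chain complexes with generic proportions}

\begin{theorem}\label{thm:matching}
Let $\xi$ be admissible and $n$ fixed, and let $a_i/N\to c_i>0$. Suppose that the path with edge weights $c_{i-1}c_i$ has a unique matching $\mathcal M$ of maximum weight. Then, up to $o(1)$ in total variation, the maps on the edges of $\mathcal M$ are independent unconditioned matrices and all other maps are zero. In particular, with high probability
\[\beta_i=\begin{cases}\max(a_i-a_j,0)&\text{if }\{i,j\}\in\mathcal M,\\ a_i&\text{if $i$ is unmatched.}\end{cases}\]
\end{theorem}

\begin{proof}
After rescaling $N$, Theorem \ref{thm:main} applies. For some $\sigma>0$, every matching other than $\mathcal M$ has weight at most $M-\sigma N^2$. Regard $\mathcal M$ as a pattern, and let $\Pi$ be any other pattern. Let $u$ be the largest value of $\min(e,a_i-e)$ over its tiles $\{i-1,i,i+1\}$, with $u=1$ if there are none.

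Form a random matching as follows. Keep the tiles of size two. From each tile $\{i-1,i,i+1\}$, keep the right edge with probability $e/a_i$, and the left edge otherwise. The expected weight of this matching is $\dim\cL(\Pi)$, and it differs from $\mathcal M$ with probability at least $u/N$. So $\dim\cL(\Pi)\le M-\sigma Nu$.

By Lemma \ref{lem:elem}(1), there are $N^{O(u)}$ patterns with a given $u$. Hence the pattern model chooses $\mathcal M$ with high probability. The Betti numbers follow because the nonzero maps have full rank.
\end{proof}

The results recalled above then describe the torsion. For instance, if $S$ generates $\Z$, $\{i,i+1\}\in\mathcal M$, and $a_{i+1}-a_i=u\ge1$ is fixed, then for every finite abelian group $G$,
\[\prob(H_i\cong G)\to\frac1{|G|^u\,|\Aut G|}\prod_{l>u}\zeta(l)^{-1}.\]

\subsection{Chain complexes with groups of equal rank}

\begin{theorem}\label{thm:equal}
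Let $\xi$ be admissible with support generating $\Z$. Fix $n$, and let $a_0=\dots=a_n=m\to\infty$.
\begin{enumerate}
\item If $n$ is odd, then $H_0,H_2,\dots,H_{n-1}$ are asymptotically independent Cohen--Lenstra groups. The other groups vanish with high probability.
\item If $n$ is even, there is a random index $j$, asymptotically uniform on $\{1,3,\dots,n-1\}$, such that with high probability $H_{j-1}\cong\Z^e$ and $H_{j+1}\cong\Z^{m-e}$ with $e=(1/2+o(1))m$. Given $j$, the groups $H_i$ for even $i<j-1$ and odd $i>j+1$ are asymptotically independent Cohen--Lenstra groups. The other groups vanish with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
If $n$ is odd, the perfect matching is the unique maximum matching. So (1) follows from Theorem \ref{thm:matching} and the results of Koml\'os and Wood.

Let $n$ be even. A pattern with $k$ tiles of size at least two has $\dim\cL(\Pi)=km^2$, and there are $\exp(O(m\log m))$ patterns. So $k=n/2$ with high probability. In such a pattern, all tiles but one have size two. The exceptional tile has size one in only $n/2+1$ patterns. Hence with high probability it is $\{j-1,j,j+1\}$, where $j$ is a uniformly random odd index. Its subspace $E$ is then uniform among the elementary subspaces other than $0$ and $\R^m$, and we may include these two at a cost of $o(1)$.

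Given the two-element parts of a uniform $E$, each remaining coordinate vector lies in $E$ or in $E^\perp$, independently and with equal probability. So $e=\dim E$ has mean $m/2$ and variance at most $m/4$. In particular $e=(1/2+o(1))m$ with high probability.

The matrices $X^T$ and $X'$ have sizes $(m-e)\times m$ and $e\times m$. By the theorem of Nguyen and Wood, both are surjective over $\Z$ with high probability. Then \eqref{eq:homology} gives $H_{j-1}\cong\Z^e$, $H_j=0$ and $H_{j+1}\cong\Z^{m-e}$. The other tiles carry independent square matrices, whose cokernels lie in the even degrees below $j-1$ and the odd degrees above $j+1$. The results of Koml\'os and Wood apply to them as before.
\end{proof}

\section{Questions}

\begin{itemize}
\item What happens when $\xi$ is not admissible? Theorem \ref{thm:containers} holds for all bounded entries. But for random signs no boundary map can vanish, so patterns must be replaced by something else.

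\item Let $\xi$ be uniform on $\{-T,\dots,T\}$. How fast can $T$ grow with $N$ before Theorem \ref{thm:main} fails? An answer would help to connect \eqref{eq:count} with the fixed-dimension count in \cite{BKOSW}.

\item Our proof uses characteristic zero, both in Theorem \ref{thm:RM} and in the fact that $\gamma_t\to0$. Over $\mathbb F_2$, let each entry of two $m\times m$ matrices be $1$ with probability $p\le1/2$. Coordinate patterns give $AB=0$ with probability about $(1-p)^{m^2}$, while the codimension of the variety suggests $2^{-3m^2/4}$. Is there a phase transition at $p=1-2^{-3/4}$, between the behavior found here and that of the uniform model in \cite{GP}?

\item The boundary matrices of random simplicial complexes are sparse, and their ranks have different orders of magnitude. Neither feature is covered here. Is there a model with these features, defined only in terms of matrices, in which homology is again as small as possible?
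\end{itemize}

\end{document}
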